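# Overlapping Causes and Maximum Entropy Updating

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hunter showed that maximum entropy updating leaves the distribution of causes unchanged when causal information is given as probabilities of counterfactuals whose antecedents are complete combinations of the causes. This paper determines what happens when there is instead one counterfactual for each of $n$ binary causes of a common binary effect. Under Hunter's uniform prior on orderings of worlds, these counterfactuals obey Laplace's rule of succession, and the rule gives the sign of the correlation between any two causes. The update also produces unexpected certainty. If $n$ grows and the mean of the input probabilities tends to a limit strictly between $1/2$ and $1$, then the probability of the effect tends to one exactly when the sum of squared deviations of the inputs from their mean tends to infinity. Inputs all equal to 0.6 give the effect a limiting probability of about 0.65, while inputs divided evenly between 0.59 and 0.61 make it certain in the limit. Every symmetric, language-invariant, nondegenerate prior on orderings has a threshold, less than one, above which such disagreement leads to certainty. The threshold is identified exactly.

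**KEYWORDS:** *maximum entropy inference, counterfactuals, causal reasoning, exchangeability, rule of succession*

## INTRODUCTION

Pearl objected to maximum entropy updating (MAXENT) that information about an effect can make its causes dependent [1, 2]. Hunter [1] replied that the information should be expressed by counterfactuals, and that MAXENT should be applied to orderings of possible worlds. He proved that the distribution of the causes is then preserved, provided each antecedent settles the truth value of every cause.

One seldom has such information when there are many causes. More often one knows what each cause would do if nothing is specified about the others, and then the antecedents overlap. Hunter considered this situation for two causes, found a small positive correlation in two examples, and defended it as reasonable. What does his method do when there are many?

This paper establishes three claims about that question:

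1. Under the uniform prior the update has a closed form, and Laplace's rule of succession decides which causes become positively or negatively correlated.
2. Under the same prior, if the inputs average between $1/2$ and $1$, enough disagreement among them makes MAXENT nearly certain of the effect.
3. No symmetric, language-invariant, nondegenerate prior escapes this certainty altogether.

Later work on Pearl's objection has mostly taken another route. Lukasiewicz [3], Sun, Janzing, and Schölkopf [4], and Janzing [5] maximize entropy in causal order, holding the distribution of the causes fixed. Garrido Mejia et al. [6] apply that method to information about individual causes. None of these computes the update on orderings for overlapping antecedents, and Hunter's two-cause discussion appears to be the only previous treatment. The uniform prior is a special case of van Fraassen's sequence model [7, 8], and probabilities of conjunctions of conditionals are studied in [9, 10]. Concentration of an exchangeable prior under constraints on *empirical* moments is studied in [11]. The constraints here fix only individual probabilities, and when these are all equal there is no such concentration.

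The next two sections recall Hunter's framework and pose the problem. The fourth describes the priors and solves the update. The fifth treats dependence between causes, the sixth treats certainty about the effect, and the seventh asks whether another prior would help. The final section considers objections and limitations. Proofs are in the appendix.

## UPDATING ON COUNTERFACTUALS

Let $A_1,\dots,A_n$ be causes and $C$ an effect. A *world* assigns a truth value, 1 or 0, to each of these atoms. Let $\Omega_n$ be the set of linear orderings of the $2^{n+1}$ worlds. An atom is true at an ordering if it is true at the first world. Following Stalnaker [12] and Hunter, $X\,\Box\!\to C$ is true at an ordering if $C$ is true at the first world satisfying $X$.

Given a prior $P$ on $\Omega_n$ and some constraints, MAXENT selects the measure $Q$ that satisfies them and minimizes

$$D(Q\|P)=\sum_{\sigma\in\Omega_n}Q(\sigma)\log\frac{Q(\sigma)}{P(\sigma)}.$$

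Write $Y_i$ for the truth value of $A_i\,\Box\!\to C$. Throughout, $Q$ is the posterior for the constraints

$$\mathrm{Prob}(A_i\,\Box\!\to C)=p_i,\qquad 0<p_i<1,\quad i=1,\dots,n. \tag{1}$$

Expectations, variances, and covariances are taken under $Q$ unless marked otherwise. Two statistics of the inputs will matter:

$$\bar p=\frac1n\sum_i p_i,\qquad V=\sum_i(p_i-\bar p)^2.$$

The *disagreement* $V$ is a sum, not an average, so many small differences can make it large.

## THE CROWDED PARTY

In Pearl's puzzle, Clyde decides whether to attend a party after hearing whether Al and Bill are going. Suppose now that $n$ guests besides Clyde have been invited. Let $A_i$ say that guest $i$ goes and $C$ that Clyde goes. For each guest we are told the probability that Clyde would go if that guest went.

Consider two reports. According to the first, every one of these probabilities is 0.6. According to the second, half are 0.59 and half are 0.61. The reports seem to say almost the same thing, and neither seems to settle whether Clyde will go. The table gives the verdicts of MAXENT under the uniform prior.

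| Report | Limit of $Q(C)$ as $n\to\infty$ |
|---|---|
| All $p_i=0.6$ | about 0.649 |
| Half 0.59, half 0.61 | 1 |

The constraints do not force the second verdict. They can be met with the guests independent and with probability 0.6 that Clyde goes, as the final section shows. To see where the certainty comes from, we must look at the prior.

## PROBABILITY MEASURES OVER ORDERINGS

Let $Z_i$ be the truth value of $C$ at the first world that disagrees with the actual (first) world about $A_i$. It records what Clyde would have done had guest $i$ acted otherwise. Thus

$$Y_i=A_iC+(1-A_i)Z_i. \tag{2}$$

By a *prior* we now mean a sequence of measures $P_n$ on $\Omega_n$. Call it *admissible* if it has the following properties.

- **Symmetry.** $P_n$ is unchanged by permuting the causes or by replacing any atom with its negation.
- **Language invariance.** If $A_{n+1}$ is struck from every world of an ordering, and only the first occurrence of each resulting world is kept, then $P_{n+1}$ becomes $P_n$.
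- **Nondegeneracy.** $P_2(Z_1\ne Z_2)>0$.

The first two are adapted from inductive logic [13]. They express ignorance about the atoms and the irrelevance of merely naming another guest. The third says that one guest might make a difference to Clyde while another does not. It holds whenever all orderings have positive probability.

Language invariance lets us regard $C$ and all the $A_i,Y_i,Z_i$ as random variables under a single measure $P$.

**THEOREM 1.** *For an admissible prior, the frequency $\theta=\lim_m (Y_1+\dots+Y_m)/m$ exists almost surely, and:*

*(i) Given the values of $C$ and $\theta$, the pairs $(A_i,Y_i)$ are independent, $A_i$ has probability $1/2$, and $Y_i$ has probability $\theta$.*

*(ii) Almost surely, $C$ is true if $\theta>1/2$ and false if $\theta<1/2$.*

*(iii) The distribution $\mu$ of $\theta$ is symmetric about $1/2$ and gives positive mass to $(1/2,1)$.*

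*Every $\mu$ as in (iii) arises from some admissible prior.*

So, ties aside, the effect is the majority vote of the counterfactuals. The reason is simple. Half the guests actually go, and each of their counterfactuals has the same truth value as $C$.

### The Uniform Prior

Let $L$ be the posterior probability of $A_{n+1}\,\Box\!\to C$ for a further guest about whom nothing has been reported.

**THEOREM 2.** *The uniform prior is admissible, and its $\mu$ is uniform on $[0,1]$. In particular, any $n$ of the counterfactuals $A_i\,\Box\!\to C$ are jointly true with prior probability $1/(n+1)$, and*

$$L=\frac{1+p_1+\dots+p_n}{n+2}. \tag{3}$$

This is Laplace's rule of succession, with probabilities in place of observed successes. The uniform distribution on worlds never learns from experience, but the uniform distribution on their orderings does.

The theorem also corrects a table in [1]. Conditioning the uniform prior on two counterfactuals $A\,\Box\!\to C$ and $B\,\Box\!\to C$ gives the first row below.

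| | $ABC$ | $A\bar BC$ | $\bar ABC$ | $\bar A\bar BC$ | $\bar A\bar B\bar C$ |
|---|---|---|---|---|---|
| Uniform prior | 3/8 | 3/16 | 3/16 | 1/8 | 1/8 |
| Printed in [1] | 0.4 | 0.2 | 0.2 | 0.1 | 0.1 |

When $A$ and $B$ are both false, the two counterfactuals are jointly true with probability $1/3$. The printed row results if $1/4$ is used instead. That value belongs to a different admissible prior, the *coin prior*, under which the $Z_i$ are fair coins independent of each other and of $C$. Its $\mu$ is concentrated on $1/4$ and $3/4$. Both rows show a positive correlation, so Hunter's qualitative conclusion is unaffected.

### Computing the Posterior

Lemma 1 of the appendix shows that $Q$ reweights the prior by $\prod_i t_i^{Y_i}$ for certain $t_i>0$. Under the uniform prior, $\theta$ then has posterior density proportional to

$$F(x)=\prod_i(1-x+t_ix),$$

and

$$Q(C)=\frac{\int_{1/2}^1F(x)\,dx}{\int_0^1F(x)\,dx},\qquad Q(Y_i)=\frac{\int_0^1 \frac{t_ix}{1-x+t_ix}F(x)\,dx}{\int_0^1F(x)\,dx}.$$

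The $t_i$ can be found by the iterated Lemmer algorithm described in [1], which converges by Csiszár's theorem on cyclic projections [14]. If $Y_i$ currently has probability $q_i$, a step multiplies $t_i$ by $p_i(1-q_i)/(q_i(1-p_i))$. When $F$ is stored by its coefficients, a step takes $O(n)$ arithmetic operations, although there are $(2^{n+1})!$ orderings.

## WHICH CAUSES BECOME DEPENDENT?

**THEOREM 3.** *For every admissible prior and all $i\ne j$, the covariance of $A_i$ and $A_j$ has the same sign (positive, negative, or zero) as*

$$(p_i-L)(p_j-L).$$

*The causes remain mutually independent if and only if $Q$ is also the result of updating on just one of the constraints.*

Two guests are therefore positively correlated when the reports about them depart in the same direction from what one would expect of a stranger. No admissible prior preserves independence unless all but one of the constraints are redundant.

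For the uniform prior, (3) makes the test explicit. With two causes, the sign is that of

$$(3p_1-p_2-1)(3p_2-p_1-1).$$

Hunter's expectation that two high probabilities yield a positive correlation is thus correct when both exceed $2/3$. But the inputs 0.99 and 0.6 yield a negative one.

The sign also depends on the other guests. Give Al and Bill Hunter's values, 0.9 and 0.8, and give everyone else 0.85. Al and Bill are then positively correlated if there are fewer than ten other guests, independent if there are exactly ten, and negatively correlated if there are more.

## CERTAINTY FROM DISAGREEMENT

This section concerns the uniform prior. We state results for means of at least $1/2$; the others follow by negating $C$.

**THEOREM 4.** *Under the uniform prior, if $1/2\le L\le 1-\delta$ with $\delta>0$, then*

$$\frac{\delta}{4}\exp\left(-\frac{64(V+1)}{\delta^3}\right)\le Q(\bar C)\le\exp\left(-\frac{V(L-1/2)^2}{2}\right).$$

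*Consequently, for a sequence of reports with $n\to\infty$ and $\bar p\to\ell\in(1/2,1)$, we have $Q(C)\to1$ if and only if $V\to\infty$.*

Apart from its role in (3), the number of guests does not appear in these bounds. For the second report of the crowded party, $V=n/10^4$, so the theorem gives the limit 1.

For the first report, the density of $\theta$ is proportional to $(1+sx)^n$ for some $s$, and its mean $L$ increases with $s$. The choice $s=\gamma/n$ gives a limiting density proportional to $e^{\gamma x}$. Since $L\to0.6$, it follows that $ns$ tends to the solution of

$$\frac1{1-e^{-\gamma}}-\frac1\gamma=0.6,$$

which is $\gamma\approx1.23$. Hence $Q(C)\to 1/(1+e^{-\gamma/2})\approx0.649$.

The difference has an intuitive explanation. To raise all the $p_i$ together, MAXENT need only tilt the distribution of $\theta$ slightly. To separate them, it must reweight individual counterfactuals. Each such reweighting makes the log density of $\theta$ more concave, and these contributions add up. MAXENT ends up confident of the frequency of true counterfactuals, and by Theorem 1 that frequency decides $C$.

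The next theorem describes the causes, and the transition at $\bar p=1/2$. Let $\Phi$ be the standard normal distribution function.

**THEOREM 5.** *Under the uniform prior, consider a sequence of reports with $V\to\infty$ in which $p_1$ and $p_2$ stay fixed.*

*(i) If $\bar p\to\ell\in(1/2,1)$, then*

$$Q(A_1)\to\frac{p_1}{2\ell},\qquad Q(C\mid A_1)\to1,\qquad Q(Y_1\mid\bar A_1)\to\frac{p_1(2\ell-1)}{2\ell-p_1},$$

*and $\mathrm{Cov}(A_1,A_2)\to0$.*

*(ii) If $4(\bar p-1/2)\sqrt V\to z\in\mathbb R$, then $Q(C)\to\Phi(z)$ and*

$$\mathrm{Cov}(A_1,A_2)\to\Phi(z)(1-\Phi(z))(2p_1-1)(2p_2-1).$$

Take $p_1=\ell=0.51$ in (i). We were told that Clyde would go with probability 0.51 if Al went. In the limit, MAXENT concludes that Clyde is certain to go, and that if Al in fact stays home, there is only a 2% probability that Clyde would have gone had Al gone.

Part (ii) shows that the correlation Hunter found need not stay small. For his values 0.9 and 0.8, with $z=0$, Al's probability of going tends to 0.5, but conditional on Bill's going it tends to 0.74.

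Conditional probabilities, the representation Hunter rejected, do not produce certainty in this way.

**PROPOSITION 1.** *Let $R$ maximize entropy over worlds subject to $R(A_iC)=p_iR(A_i)$ for $i=1,\dots,n$, where $0<\delta\le p_i\le1-\delta$. Then $\delta^2\le R(C)\le1-\delta^2$ for every $n$.*

On the second report, for example, $R(C)<0.85$ however many guests there are.

## WOULD ANOTHER PRIOR HELP?

It is natural to blame the uniform prior. For any admissible prior, define

$$\tau=\inf\{x:\mu((1/2,x])>0\}.$$

Theorem 1 gives $1/2\le\tau<1$. The value is $1/2$ for the uniform prior and $3/4$ for the coin prior.

**THEOREM 6.** *Fix an admissible prior, and consider a sequence of reports with $n\to\infty$ and $\bar p\to\ell$.*

*(i) If $\ell>\tau$, there are constants $K,\kappa>0$, depending only on $\mu$ and $\ell$, such that eventually $Q(\bar C)\le Ke^{-\kappa V}$. In particular, $Q(C)\to1$ if $V\to\infty$.*

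*(ii) If $1/2<\ell<\tau$ and $V/n\to0$, then $\limsup Q(C)\le\ell/\tau<1$.*

Since $V\to\infty$ and $V/n\to0$ can hold together, $\tau$ is the exact threshold above which unbounded disagreement guarantees certainty. A change of admissible prior can raise the threshold but cannot remove it. Moreover, raising it above $1/2$ requires being certain in advance that $\theta$ avoids an entire interval.

## DISCUSSION

One might object that certainty is simply what the reports imply. It is not. For the second report, let the $A_i$, $C$, and the $Z_i$ be independent, with probabilities $1/2$, $0.6$, and $2p_i-0.6$ respectively. List the actual world first. Follow it with the $n$ worlds obtained by reversing one cause $A_i$ and giving $C$ the value $Z_i$, and then with the remaining worlds. By (2), the constraints hold. The guests remain independent, and Clyde goes with probability 0.6.

A second objection is that an agent with a symmetric prior *should* be nearly certain of $C$ on learning that 60% of very many such counterfactuals are true. That is correct. But the reports give a probability for each counterfactual and do not give the frequency of true ones. MAXENT itself remains unsure of the frequency when the probabilities are equal. It becomes sure only because they differ.

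A third reply is that one should use only antecedents that settle every cause. Hunter's theorem then applies, and nothing here conflicts with it. However, he argued for his method partly on the ground that it tells us which dependencies follow from information of other forms. The present results bear directly on that argument.

Some limitations should be noted. The atoms are binary, and the only constraints are those in (1). Constraints on $\bar A_i\,\Box\!\to C$, unequal base rates for the causes, and priors that depend on the size of the language are not treated. Finally, $V\le n/4$, so the certainty requires many causes, and very many when the disagreement between any two is slight.

## APPENDIX

**Proof of Theorem 1.** Striking out $A_{n+1}$ preserves $C$ and the values $A_i,Z_i$ for $i\le n$. Kolmogorov's extension theorem therefore supplies the common measure $P$.

Negating $A_i$ in every world reverses the value of $A_i$ and leaves $C$, the other causes, and all the $Z_j$ unchanged. By symmetry, the $A_i$ are independent fair coins, independent of $(C,Z_1,Z_2,\dots)$.

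Given $C$, the $Z_i$ are exchangeable. By de Finetti's theorem [15], they have a limiting frequency $\zeta$, and given $(C,\zeta)$ they are independent with probability $\zeta$. Equation (2) and the strong law now give

$$\theta=(C+\zeta)/2,$$

from which (i) and (ii) follow. Negating $C$ sends $(C,\theta)$ to $(1-C,1-\theta)$. Thus $\mu$ is symmetric, and $C$ is fair given $\theta=1/2$ if that event has positive probability. Nondegeneracy says that $P(0<\zeta<1)>0$, which with symmetry gives (iii).

Conversely, let $\mu$ be as in (iii). Draw $\theta$ from $\mu$, choose $C$ as in (ii) with a fair coin for ties, and put $\zeta=2\theta-C$. Draw independent fair $A_i$ and independent $Z_i$ of probability $\zeta$.

Let $w$ be the world $(A_1,\dots,A_n,C)$. Let $w^+$ make $C$ true and reverse exactly those causes of $w$ with $Z_i=1$. Let $w^-$ make $C$ false and reverse exactly the other causes. List $w$, then $w^+$ and $w^-$ in random order, then independent uniformly random worlds, deleting repetitions.

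Each cause is reversed in exactly one of $w^+,w^-$, so the $Z_i$ have their intended meaning. The construction is symmetric, commutes with striking out a cause, and is nondegenerate. Its frequency has distribution $\mu$. $\square$

**LEMMA 1.** *For an admissible prior there are unique $t_i>0$ such that $Q$ has density proportional to $\prod_{i\le n}t_i^{Y_i}$ with respect to $P_n$. Use the same density with respect to $P$ to extend $Q$, and put*

$$s_i=t_i-1,\qquad u_i(x)=\frac{s_i}{1+s_ix},\qquad \phi(x)=\sum_i\log(1+s_ix).$$

*Under $Q$, the pair $(C,\theta)$ has density proportional to $e^{\phi(\theta)}$ with respect to its prior distribution. Given $(C,\theta)$, the pairs $(A_i,Y_i)$ are independent, and for $i\le n$,*

$$Q(Y_i\mid C,\theta)=\pi_i(\theta):=\frac{t_i\theta}{1+s_i\theta}=\theta+\theta(1-\theta)u_i(\theta), \tag{4}$$

$$Q(A_i\mid C,\theta)=\frac{t_i^{\,C}}{2(1+s_i\theta)}=\frac12+\frac12(C-\theta)u_i(\theta). \tag{5}$$

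*Furthermore, $L=E\theta$ and*

$$p_i-L=E[\theta(1-\theta)u_i(\theta)]. \tag{6}$$

*In particular, $s_i$, $u_i(x)$, and $p_i-L$ have the same sign.*

**Proof.** The first assertion is the usual exponential form [14]. By Theorem 1, every pattern of $Y_1,\dots,Y_n$ has positive probability. Since $0<p_i<1$, the function $\log E_P\exp\sum_i\lambda_i(Y_i-p_i)$ tends to infinity with $|\lambda|$, and so has a minimum. There its gradient vanishes, which says that the reweighting $Q$ with $t_i=e^{\lambda_i}$ satisfies (1). Any $R\ll P_n$ satisfying (1) has

$$D(R\|P_n)=D(R\|Q)+D(Q\|P_n),$$

so $Q$ is the MAXENT posterior. Its density determines the $t_i$, again because all patterns are possible. The same $t_i$ work if further unconstrained causes are added to the language.

Given $(C,\theta)$, the reweighting acts separately on each independent pair, with normalizing factor $1+s_i\theta$. This gives the density of $(C,\theta)$, the conditional independence, and (4). It also gives (5), because $Y_i=C$ whenever $A_i=1$. The pair for cause $n+1$ is not reweighted, so $L=E\theta$. Taking expectations in (4) gives (6). Finally, $E[\theta(1-\theta)]>0$ by Theorem 1(iii), which gives the assertion about signs. $\square$

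**Proof of Theorem 2.** As in van Fraassen's construction [7], draw a sequence of worlds, deciding every atom in every world by an independent fair coin. Restricting to $n$ causes and deleting repetitions gives a uniform ordering. This proves language invariance, and the other two properties are immediate.

Let $C_k$ be the value of $C$ in the $k$th world drawn, and let $N_i$ be the first position at which $A_i$ is true. The $N_i$ are independent of each other and of the $C_k$, and $P(N_i=k)=2^{-k}$. Since $Y_i=C_{N_i}$, the strong law gives

$$\theta=\sum_{k\ge1}2^{-k}C_k.$$

This number has independent fair binary digits and is therefore uniform.

A pattern of $Y_1,\dots,Y_n$ with $j$ true members thus has probability

$$\int_0^1x^j(1-x)^{n-j}\,dx=\frac{j!\,(n-j)!}{(n+1)!}.$$

Given such a pattern, $Y_{n+1}$ has probability $(j+1)/(n+2)$. The update preserves this conditional probability, and $j$ has posterior mean $\sum_ip_i$. This proves (3). $\square$

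**Proof of Theorem 3.** Put $g_i=(C-\theta)/(1+s_i\theta)$. By conditional independence and (5),

$$\mathrm{Cov}(A_i,A_j)=\tfrac14s_is_j\,\mathrm{Cov}(g_i,g_j).$$

We show that the last covariance is positive.

For a fixed value of $C$, the derivative of $g_i$ in $\theta$ is $-t_i^{\,C}/(1+s_i\theta)^2<0$. Two decreasing functions of one random variable have nonnegative covariance. Hence the conditional covariance of $g_i$ and $g_j$ is nonnegative for each value of $C$.

By Theorem 1(iii), both values of $C$ have positive posterior probability, and each $g_i$ has positive mean when $C$ is true and negative mean when $C$ is false. So the conditional means of $g_i$ and $g_j$ have strictly positive covariance. The law of total covariance gives $\mathrm{Cov}(g_i,g_j)>0$, and Lemma 1 gives the sign assertion.

Independence therefore requires that at most one $s_i$ be nonzero. That condition also suffices, since (5) then makes all the other causes fair coins independent of the remaining one. By the uniqueness in Lemma 1, the condition holds exactly when $Q$ is the update on a single constraint. $\square$

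The next lemma turns disagreement into concavity. Put

$$\omega=E[\theta(1-\theta)],\qquad U=\sum_i(p_i-L)^2=V+n(\bar p-L)^2.$$

**LEMMA 2.** *For every admissible prior and all $x\in[0,1]$,*

$$|u_i(x)|\ \ge\ |p_i-L|\ \ge\ \omega\min(x,1-x)\,|u_i(x)|.$$

*Consequently $-\phi''(x)=\sum_iu_i(x)^2\ge V$.*

**Proof.** For $x,y\in[0,1]$,

$$1+s_ix=(1-x)+t_ix\ge\min(x,1-x)(1+t_i)\ge\min(x,1-x)(1+s_iy).$$

Thus $|u_i(y)|\ge\min(x,1-x)|u_i(x)|$. Applying this in both directions,

$$|u_i(x)|\ \ge\ \theta(1-\theta)|u_i(\theta)|\ \ge\ \theta(1-\theta)\min(x,1-x)|u_i(x)|.$$

Take expectations and use (6), noting that $u_i$ has constant sign. Squaring the first inequality of the lemma and summing gives $-\phi''\ge U\ge V$. $\square$

For the uniform prior, (3) gives

$$\sum_i(p_i-L)=2L-1,\qquad |\bar p-L|\le\frac1{n+2},\qquad U\le V+\frac18. \tag{7}$$

The next lemma is an instance of the Brascamp–Lieb variance bound [16] and its standard consequence for tails. The short proof is included.

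**LEMMA 3.** *For the uniform prior and $V>0$, we have $\mathrm{Var}\,\theta\le1/V$ and $Q(\theta\le L-y)\le e^{-Vy^2/2}$ for $y\ge0$.*

**Proof.** Let $f$ be the density on $[0,1]$ proportional to $e^{\phi(x)+\lambda x}$, and let $m$ be its mean. By Lemma 2 and integration by parts,

$$V\!\int(x-m)^2f\le\int(x-m)(\phi'(m)-\phi'(x))f=-\!\int(x-m)f'=1-(1-m)f(1)-mf(0)\le1.$$

The case $\lambda=0$ is the variance bound. In general, the variance of $f$ is the second derivative in $\lambda$ of $\log Ee^{\lambda(\theta-L)}$. This function is therefore at most $\lambda^2/(2V)$. Apply Markov's inequality with $\lambda=-Vy$. $\square$

**Proof of Theorem 4.** Under the uniform prior, $Q(\bar C)=Q(\theta\le1/2)$. The upper bound follows from Lemma 3, and is trivial if $V=0$.

For the lower bound, note that $\delta\le1/2$, and assume $Q(\bar C)<\delta/2$, since otherwise there is nothing to prove. As $E(1-\theta)\ge\delta$,

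$$E[(1-\theta)\mathbf 1_{\theta>1/2}]\ge\delta/2.$$

Hence $\omega\ge\delta/4$. The values $\theta>1-\delta/4$ contribute at most $\delta/4$ to this expectation, so $Q(1/2<\theta\le1-\delta/4)\ge\delta/2$. The posterior density of $\theta$ is therefore at least $\delta$ at some point of $(1/2,1-\delta/4]$.

Let $x\in[1/4,1-\delta/4]$. Lemma 2 gives $|u_i(x)|\le16|p_i-L|/\delta^2$. Multiply the identity

$$u_i(x)=u_i(\theta)+(\theta-x)u_i(x)u_i(\theta)$$

by $\theta(1-\theta)$, take expectations, and sum over $i$. Since $\phi'=\sum_iu_i$, (6) and (7) give

$$\omega|\phi'(x)|\le|2L-1|+\sum_i|u_i(x)|\,|p_i-L|\le1+16U/\delta^2.$$

Thus $|\phi'(x)|\le M:=64(V+1)/\delta^3$. The density is consequently at least $\delta e^{-M}$ throughout $[1/4,1/2]$, which proves the lower bound.

The last assertion of the theorem follows because $L\to\ell$ by (7). $\square$

**Proof of Theorem 5.** Since $V\le n/4$, we have $n\to\infty$. In case (ii), $\bar p\to1/2$, and we put $\ell=1/2$. In both cases, (7) and Lemma 3 show that $\theta\to\ell$ in probability.

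The functions $\pi_i$ take values in $[0,1]$ and satisfy $\pi_i'=\pi_i(1-\pi_i)/(x(1-x))$. They are therefore uniformly Lipschitz near $\ell$. Since $E\pi_i(\theta)=p_i$, it follows that $\pi_i(\theta)\to p_i$ in probability for $i=1,2$.

The quantity (5) equals $\pi_i(\theta)/(2\theta)$ when $C=1$ and $(1-\pi_i(\theta))/(2(1-\theta))$ when $C=0$. Hence

$$Q(A_i\mid C,\theta)-\left[C\,\frac{p_i}{2\ell}+(1-C)\,\frac{1-p_i}{2(1-\ell)}\right]\to0 \tag{8}$$

in probability, and all terms are bounded.

In case (i), $Q(C)\to1$ by Theorem 4. The assertions follow from (8), conditional independence, and $Q(Y_1\bar A_1)=p_1-Q(A_1C)$.

In case (ii), the covariance formula follows in the same way once we know that $Q(C)\to\Phi(z)$. To prove this, write

$$u_i(x)=\rho_i(x)u_i(1/2),\qquad \rho_i(x)=\frac1{1+(x-1/2)u_i(1/2)}.$$

Since $|u_i(1/2)|<2$, we have $\rho_i(x)\to1$ uniformly in $i$ and $n$ as $x\to1/2$. Also $0\le x(1-x)\rho_i(x)\le1/2$. By (6),

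$$p_i-L=(1/4+o(1))\,u_i(1/2)$$

uniformly in $i$. Together with (7), this gives $-\phi''(x)=(16+o(1))V$ uniformly on any sequence of intervals shrinking to $1/2$.

Let $T=4\sqrt V(\theta-L)$. Its density is proportional to $e^{\psi}$, where

$$\psi(y)=\phi\!\left(L+\frac{y}{4\sqrt V}\right)-\phi(L).$$

The domains of these functions exhaust $\mathbb R$. We have $\psi''\le-1/16$ everywhere on the domain, and $\psi''\to-1$ uniformly on bounded sets. Moreover, $ET=0$ and $\mathrm{Var}\,T\le16$, so $Q(|T|\le8)\ge3/4$.

If $\psi'(0)\to+\infty$ along a subsequence, then $\psi'\to+\infty$ uniformly on $[-8,24]$. This would make $Q(8\le T\le24)/Q(|T|\le8)$ unbounded, which is impossible. The limit $-\infty$ is excluded likewise. Hence $|\psi'(0)|\le B$ for some constant $B$.

Along any subsequence on which $\psi'(0)\to\beta$, the functions $e^{\psi(y)}$ converge to $e^{\beta y-y^2/2}$ and are dominated by $e^{B|y|-y^2/32}$. So $T$ converges in distribution to a normal variable with mean $\beta$ and variance 1, and the means converge. Thus $\beta=0$, and the whole sequence has a standard normal limit.

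Finally, (7) gives $4\sqrt V(L-1/2)\to z$, so

$$Q(C)=Q\big(T>-4\sqrt V(L-1/2)\big)\to\Phi(z).\qquad\square$$

**Proof of Proposition 1.** Let $h$ be the binary entropy function. Make $C$ fair, and make the $A_i$ conditionally independent with probability $p_i$ given $C$ and $1-p_i$ given $\bar C$. This measure satisfies the constraints and has entropy $\log2+\sum_ih(p_i)$.

The entropy of $R$ is at least this large, and is at most $\log2+\sum_ih(R(A_i))$. So $h(R(A_i))\ge h(p_i)\ge h(\delta)$ for some $i$, which implies $R(A_i)\ge\delta$. Both $R(A_iC)$ and $R(A_i\bar C)$ are then at least $\delta^2$. $\square$

**Proof of Theorem 6.** (i) Since $\ell>\tau$, we can choose $1/2<a\le b<d<\ell$ with $m:=\mu([a,b])>0$. Put $\kappa=(a-1/2)(d-b)/2$. We show that whenever $\bar p>d$,

$$Q(\bar C)\le\frac{e^{-\kappa V}}{m(\bar p-d)}. \tag{9}$$

This suffices, since eventually $\bar p-d\ge(\ell-d)/2$.

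By Lemma 2, on $[1/2,d]$ the function $\phi$ exceeds its chord by at least $V(x-1/2)(d-x)/2$. Therefore

$$\int e^\phi\,d\mu\ge m\exp\big(\min\{\phi(1/2),\phi(d)\}+\kappa V\big).$$

Suppose $\phi(1/2)\le\phi(d)$. Concavity gives $\phi\le\phi(1/2)$ on $[0,1/2]$. Hence $Q(\bar C)\le Q(\theta\le1/2)\le e^{-\kappa V}/m$, and (9) holds.

Suppose instead that $\phi(d)<\phi(1/2)$. Then $\phi'(d)<0$ and $\phi\le\phi(d)$ on $[d,1]$, so $Q(\theta>d)\le e^{-\kappa V}/m$. By (4), the function

$$r(x)=\frac1n\sum_i\pi_i(x)=x+\frac{x(1-x)}n\phi'(x)$$

is increasing, is at most 1, and satisfies $r(d)\le d$. Thus

$$\bar p=Er(\theta)\le d+e^{-\kappa V}/m.$$

The right side of (9) is then at least 1, so (9) holds in this case too.

(ii) Almost surely, $\theta>1/2$ implies $\theta\ge\tau$. Given $\theta=1/2$, the effect remains fair under $Q$, by Lemma 1. Hence

$$L\ge\tau\,Q(\theta>1/2)+\tfrac12Q(\theta=1/2)\ge\tau\,Q(C).$$

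It remains to show that $\limsup L\le\ell$.

Suppose that $L\ge\bar p+2\eta$ along a subsequence, for some $\eta>0$. All but at most $V/\eta^2=o(n)$ indices have $p_i\le\bar p+\eta$. For these indices, Lemmas 1 and 2 give $u_i\le-\eta$ on $[0,1]$. Every index satisfies $u_i(x)\le1/x$ for $x>0$.

By Theorem 1(iii), choose $0<a\le b<1/2$ with $\mu([a,b])>0$. For large $n$ in the subsequence, $\phi'\le-n\eta/2$ on $[a,1]$, so

$$Q(\theta\ge1/2)\le\frac{e^{-n\eta(1/2-b)/2}}{\mu([a,b])}\to0.$$

Thus $\limsup L\le1/2$ along the subsequence, contradicting $L>\bar p\to\ell>1/2$. $\square$
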